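\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\tsp}{\mathsf{T}}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\mc}{\mathcal}

\title{Speed and Robustness Limits of Optimization-Based Controllers for Unknown Stable Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how fast, and how robustly, a stable linear system can be regulated to its optimal steady state without a model or historical data. The costs are smooth, strongly convex in the input, and convex and nonconstant on the unit ball in the output. Guarantees must be uniform over norm-bounded systems of every order, with $m$ inputs and a known decay rate $\rho$. The goal is a tracking error $O(\rho^{\alpha k}+\delta^\theta)$ at time $k$, where $0<\alpha<1$ and $\delta$ bounds the per-step change of a bounded disturbance. We construct a deterministic controller that achieves this whenever $(m+2)\alpha<1$ and $\alpha+\theta+m\alpha\theta<1$. It tolerates measured actuator errors of size $c\rho^{\alpha k}$. For every $c>0$ this region is exact up to its boundary, even among randomized controllers that measure the full state. The limiting closed-loop time constant is then $m+2$ times that of the plant. With exact actuation the factor lies between $m+1$ and $m+2$. In both cases, uniform exponential convergence is incompatible with a disturbance gain that is linear in $\delta$.
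\end{abstract}

\section{Introduction}

Optimization-based controllers steer a plant to the equilibrium that minimizes a given cost, and keep it near that equilibrium as disturbances change \cite{CDB,HBHD}. They need little information about the plant, chiefly its steady-state gain $G$. Bianchin, Vaquero, Cort\'es, and Dall'Anese \cite{BVCD} showed that $G$ can be computed from a recorded trajectory, and that the resulting gradient controller has a tracking error bounded by a decaying transient plus terms due to the variation of the disturbance. Their experiment takes place before control starts, its length grows with the order of the plant, and the disturbance must stay constant while it runs.

This leaves open what the absence of a model costs. If learning and control share one trajectory, the two goals conflict. An input that converges quickly stops carrying information about $G$, and the optimizer cannot be located without $G$. A drifting disturbance then hides the little information that remains.

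In this work we quantify the conflict. We ask for which exponents $(\alpha,\theta)$ one controller can guarantee
\[
\text{tracking error at time } k\;\le\; K_0\,(\rho^{\alpha k}+\delta^\theta)
\]
for all plants of a bounded class with decay rate $\rho$, whatever their order, and all bounded disturbances that change by at most $\delta$ per step. With a model, every $\alpha<1$ is possible together with $\theta=1$. Without one, the answer is governed by the number of inputs.

\noindent\textbf{Related Work.}
The sequel \cite{BVCD2} to \cite{BVCD} allows disturbances in the recorded data. It proves exponential contraction toward a point whose distance from the optimizer is bounded in terms of the error in $G$. The gain is estimated online in \cite{POBD}, for plants without dynamics. The zeroth-order controller of \cite{HBHDG} handles nonlinear dynamic plants, with averaged guarantees that improve polynomially in the horizon up to a residual.

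The closest design to ours is the unbiased extremum seeker of Yilmaz, Diagne, and Krstic \cite{YDK}. It uses an exponentially fading probe, and its authors observe that learning must be faster than the fading. We adopt this idea. Their theorem for dynamic plants covers nonlinear systems, but it is local and requires a sufficiently slow decay. These works give sufficient conditions for particular controllers and do not identify the best possible rate.

Lower bounds are known for neighboring problems: worst-case identification with inputs that need not converge \cite{ZLW,DTT}, exact identification of systems of bounded order \cite{vW,CvWR}, and regret in stochastic linear-quadratic control \cite{SF}. As in \cite{vW,CvWR}, our probe is chosen online so that each sample is informative.

\noindent\textbf{Contributions.}
There are three results, for the plants and convex costs specified in Section~\ref{sec:problem}. First, we determine how much a converging input reveals. If its increments decay like $r^k$ and satisfy an excitation condition, then $T$ samples determine the whole impulse response to within $(\rho/r)^{T/(m+1)}$, up to subexponential factors. In the worst case they determine $G$ no better (Corollary~\ref{cor:accuracy}).

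Second, we give a deterministic controller that needs neither $\delta$ nor the plant order, and that attains every pair with
\begin{equation}\label{eq:region}
(m+2)\alpha<1,\qquad \alpha+\theta+m\alpha\theta<1
\end{equation}
(Theorem~\ref{thm:upper}).

Third, we prove a converse (Theorem~\ref{thm:lower}). Suppose the guarantee must survive measured actuator errors as large as some fixed fraction, however small, of the transient term $\rho^{\alpha k}$. Then no pair outside the closure of \eqref{eq:region} is attainable. For exact actuators we prove the weaker necessary conditions $(m+1)\alpha\le1$ and $\alpha+\theta\le1$, and we leave the exact region open.

\section{Preliminaries}

This section fixes the notation and introduces the recursion on which both the controller and the converse rest.

\noindent\textbf{Notation.}
We write $\norm{\cdot}$ for the Euclidean norm and the induced matrix norm, $(a*b)_t=\sum_{j=0}^t a_jb_{t-j}$ for convolution, and $\oint f$ for the mean of $f$ over the unit circle. For a polynomial $X(z)=\sum_jX_jz^j$ with row-vector coefficients and $s\in(0,1]$, let
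\[
\norm{X}_s^2=\textstyle\sum_j s^{-2j}\norm{X_j}^2 .
\]
This is the mean of $\norm{X(z)}^2$ over $|z|=1/s$. We set $M=m+1$. The letter $K$ denotes positive constants that may change from line to line. These constants, and all terms $o(T)$, depend only on the fixed parameters of the statement at hand. They never depend on the plant, its order, or $\delta$.

\noindent\textbf{Models Invisible in the Data.}
Fix $s\in(0,1)$ and vectors $a_0,a_1,\ldots\in\real^m$, and form the column $U(z)=(\sum_ta_tz^t,\,1)$ of length $M$. Starting from $\Theta_0=I_M$, define
\begin{equation}\label{eq:recursion}
\begin{aligned}
W_t&=z^{-t}\Theta_tU, & b_t&=W_t(0)/\norm{W_t(0)},\\
Q_t&=I-(1-sz)b_tb_t^\tsp, & \Theta_{t+1}&=Q_t\Theta_t .
\end{aligned}
\end{equation}
Let $F_t$ consist of the first $m$ columns of $\Theta_t$. This is an order-basis recursion for Hermite--Pad\'e approximation \cite{BL}, written with Blaschke--Potapov factors \cite{Pot}. Its algebraic properties are classical.

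\begin{lemma}[\textbf{Properties of the Recursion}]\label{lem:rec}
For every $t\ge0$:
\begin{enumerate}
\item[(i)] $W_t$ is a power series and $\det[F_t\;\,W_t]=s^t$. In particular $W_t(0)\neq0$, so \eqref{eq:recursion} is well defined.
\item[(ii)] $\Theta_t$ is a real polynomial matrix of degree at most $t$, with determinant $(sz)^t$. It is unitary for $|z|=1/s$ and has norm at most one for $|z|\le1/s$.
\item[(iii)] $W_t(0)=\bar W_t+F_t(0)a_t$, where the vector $\bar W_t$ and the matrix $\Theta_t$ depend only on $a_0,\dots,a_{t-1}$.
\item[(iv)] A polynomial row $X$ satisfies $XU=O(z^t)$ if and only if $X\Theta_t^{-1}$ is a polynomial.
\end{enumerate}
\end{lemma}

\begin{proof}
All claims hold at $t=0$, and we argue by induction. The matrix $Q_t$ multiplies $b_t$ by $sz$ and fixes its orthogonal complement, which gives (ii). Since $Q_t(0)W_t(0)=0$, the vector $W_{t+1}=z^{-1}Q_tW_t$ is a power series. Together with $F_{t+1}=Q_tF_t$, this gives (i). Claim (iii) holds because $W_t(0)$ is the coefficient of $z^t$ in $\Theta_tU$.

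For (iv), let $X=Y\Theta_t$ with $Y$ a polynomial. Then $XU=z^tYW_t$ is $O(z^{t+1})$ exactly when $Y(0)b_t=0$. This is also the condition for
$YQ_t^{-1}=Y(I-b_tb_t^\tsp)+(sz)^{-1}Yb_tb_t^\tsp$
to be a polynomial.
\end{proof}

In the application, a row $X$ lists $m$ impulse responses and one free response, and $XU$ is the output they produce. By (iv), the rows of $\Theta_T$ generate all polynomial changes of the model that leave $T$ samples unchanged. In statements about a fixed $T$ we set $a_t=0$ for $t\ge T$, so that $U$ and $W_T$ are polynomials. By (iii), this affects neither $\Theta_T$ nor $W_t(0)$ for $t<T$.

\section{Problem Formulation}\label{sec:problem}

The plant is
\begin{equation}\label{eq:plant}
x_{k+1}=Ax_k+Bu_k+Ew_k,\qquad y_k=Cx_k,
\end{equation}
with input $u_k\in\real^m$, output $y_k\in\real^p$, and unmeasured disturbance $w_k$. The matrices, the initial state, and the dimensions of $x_k$ and $w_k$ are unknown.

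\begin{assumption}[\textbf{Plant Class}]\label{ass:plant}
For known $\rho\in(0,1)$ and $\kappa\ge2$, and all $k\ge0$, we have $\norm{A^k}\le\kappa\rho^k$ and
$\norm{B},\norm{C},\norm{E},\norm{x_0},\norm{w_k}\le\kappa$.
\end{assumption}

We call such a choice of plant, initial state, and disturbance an \emph{instance}. It has \emph{drift at most $\delta$} if $\norm{w_{k+1}-w_k}\le\delta$ for all $k$.

Let $G=C(I-A)^{-1}B$ and $d_k=C(I-A)^{-1}Ew_k$. As in \cite{BVCD}, the target at time $k$ is
\begin{equation}\label{eq:opt}
u_k^*=\Pi(G,d_k):=\arg\min_u\;\phi(u)+\psi(Gu+d_k),
\end{equation}
with equilibrium state $x_k^*=(I-A)^{-1}(Bu_k^*+Ew_k)$. The tracking error is $e_k=\norm{(x_k-x_k^*,\,u_k-u_k^*)}$.

\begin{assumption}[\textbf{Costs}]\label{ass:cost}
The functions $\phi$ and $\psi$ are known and have Lipschitz gradients. Moreover, $\phi$ is $\mu$-strongly convex, and $\psi$ is convex and not constant on the unit ball.
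\end{assumption}

Nonconstancy is used only in the converse. Strong convexity gives
$\mu\norm{u-\Pi(G,d)}\le\norm{\nabla\phi(u)+G^\tsp\nabla\psi(Gu+d)}$.
Taking $u=0$ and then $u=\Pi(G',d')$ shows that $\Pi$ is bounded and Lipschitz on bounded sets. Hence $(x_k^*,u_k^*)$ has norm at most $K$ and moves by at most $K\delta$ per step.

A \emph{controller} computes a command $u_k^{\rm c}$ as a measurable function of $y_0,\dots,y_k$, of $u_0,\dots,u_{k-1}$, and possibly of a random seed. The plant receives $u_k=u_k^{\rm c}+\nu_k$, where $\nu_k$ is an actuator error. Thus the applied input is measured, but only after the command is issued.

\begin{definition}[\textbf{Achievable Exponents}]\label{def:ach}
Let $\alpha\in(0,1)$, $\theta\in(0,1]$, $c\ge0$, and $r=\rho^\alpha$. The pair $(\alpha,\theta)$ is \emph{achievable with tolerance $c$} if there are a controller and a constant $K_0$ with the following property. For every $\delta\ge0$, every instance with drift at most $\delta$, and every sequence with $\norm{\nu_k}\le cr^k$, the bound
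\begin{equation}\label{eq:goal}
e_k\le K_0\,(r^k+\delta^\theta)\quad\text{for all }k\ge0
\end{equation}
holds with probability at least $1/2$ over the seed.
\end{definition}

Bound \eqref{eq:goal} is a quantitative counterpart of the tracking bound in \cite{BVCD}, imposed from the initial time only. The case $c=0$ describes an exact actuator. Throughout, we use
\[
r=\rho^\alpha,\qquad s=\rho/r,\qquad \lambda=s^{1/M},
\]
so that $\rho<s<\lambda<1$. By taking logarithms, the two inequalities in \eqref{eq:region} are equivalent, respectively, to
\begin{equation}\label{eq:region2}
\lambda<r,\qquad \lambda<(r\lambda)^\theta .
\end{equation}

Following \cite{BVCD}, we remove the constant part of the disturbance by differencing. Put $u_k=0$ for $k<0$, $v_k=u_k-u_{k-1}$, $q_k=y_{k+1}-y_k$, and $h_j=CA^jB$. Then $G=\sum_jh_j$ and
\begin{equation}\label{eq:io}
q_k=(h*v)_k+g_k+\varepsilon_k,
\end{equation}
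where $g_k=CA^k((A-I)x_0+Ew_0)$ and $\varepsilon_k=\sum_{i=1}^kCA^{k-i}E(w_i-w_{i-1})$. There is a constant $\kappa_1$, computable from $\rho$ and $\kappa$, with
\begin{equation}\label{eq:bounds}
\norm{h_k},\norm{g_k}\le\kappa_1\rho^k,\quad \norm{\varepsilon_k}\le\kappa_1\delta,\quad\norm{d_k}\le\kappa_1 .
\end{equation}
Solving \eqref{eq:plant} and using $\norm{w_{k-1-j}-w_k}\le(j+1)\delta$ also gives
\begin{equation}\label{eq:offset}
\Big\Vert y_k-\sum_{j<k}h_ju_{k-1-j}-d_k\Big\Vert\le K(\rho^k+\delta).
\end{equation}

\begin{remark}[\textbf{Known Model}]\label{rem:known}
If $h$ is known, \eqref{eq:offset} supplies an estimate $\hat d_k$ of $d_k$. The command $\Pi(G,\hat d_k)$ then yields \eqref{eq:goal} with $\theta=1$, for every $\alpha<1$ and $c\ge0$. The restrictions found below are therefore caused by the missing model.
\end{remark}

\begin{remark}[\textbf{Uniformity in the Order}]
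It is essential that $K_0$ does not depend on the order of the plant. For a known finite order and a constant disturbance, $G$ can be computed exactly in finite time \cite{BVCD,BVCD2}, but that time grows with the order.
\end{remark}

\section{Data-Driven Optimization with a Fading Probe}

We first measure the information carried by an exponentially converging input, and then use it to design the controller.

\subsection{Accuracy of the Data-Driven Transfer Function}

On the unit circle $|\det\Theta_T|=\lambda^{MT}$, so $\norm{\Theta_T}\ge\lambda^T$ there for every input. The next result shows that a one-step condition on the input makes this bound nearly tight.

\begin{theorem}[\textbf{Equal Sharing of Information}]\label{thm:balance}
Fix $s\in(0,1)$ and $\Gamma\ge1$, and let $\lambda=s^{1/M}$. Let $T\ge2$, and suppose that for all $t<T$
\begin{subequations}\label{eq:hyp}
\begin{align}
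\norm{a_t}&\le\Gamma,\label{eq:hypa}\\
\norm{W_t(0)}&\ge T^{-2}\norm{F_t(0)}.\label{eq:hypb}
\end{align}
\end{subequations}
Then
\[
\max_{|z|\le1}\norm{\Theta_T(z)}\le\lambda^T\exp(KT^{3/4}\log T).
\]
\end{theorem}

The proof estimates one volume in two ways. The upper estimate is in the spirit of P\'olya's bound on Hankel determinants \cite{Pol}.

\begin{proof}
By Lemma~\ref{lem:rec}(i), Hadamard's inequality, and \eqref{eq:hypb},
$s^t\le\norm{F_t(0)}^m\norm{W_t(0)}\le T^{2m}\norm{W_t(0)}^M$.
Therefore
\begin{equation}\label{eq:innov}
\norm{W_t(0)}\ge T^{-2}\lambda^t,\qquad t<T.
\end{equation}

\emph{Step 1: an orthonormal family.}
Let $\ell=\lceil\sqrt T\rceil$, let $\xi\in\mathbb C^{1\times M}$ be a unit row, and put $\chi=\oint\log\norm{\xi\Theta_T}$. Define
\begin{align*}
X^{(t)}&=b_t^\tsp\Theta_t, && 0\le t<T,\\
X^{(T+i)}&=(sz)^i\xi\Theta_T, && 0\le i<\ell .
\end{align*}
Right multiplication by $\Theta_t$ preserves $\norm{\cdot}_s$. So all these rows have unit norm, and the last $\ell$ are mutually orthogonal. If $t<T$ and $t'>t$, then $X^{(t')}=Y\Theta_t$ for a polynomial $Y$ with $Y(0)b_t=0$. Its inner product with $X^{(t)}$ equals $Y(0)b_t$ and vanishes. The family is thus orthonormal for $\norm{\cdot}_s$.

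\emph{Step 2: upper bound on a volume.}
For a polynomial row $X$ of degree at most $T+\ell$, let $JX$ be the pair formed by the first $T$ coefficients of $XU$ and by $X$ itself. Give the domain of $J$ the norm $\norm{\cdot}_s$. Give its target the Hilbert sum of the Euclidean norm and $\norm{\cdot}_1$.

By \eqref{eq:hypa}, $\norm{U(z)}^2\le\Gamma^2T^2+1$ on the unit circle, so $\norm{JX}\le2\Gamma T\norm{X}_1$. The identity map from $\norm{\cdot}_s$ to $\norm{\cdot}_1$ has singular values $1,s,s^2,\dots$, each repeated $M$ times. Hence the singular values of $J$, listed in decreasing order from $i=0$, are at most $2\Gamma Ts^{\lfloor i/M\rfloor}\le(2\Gamma T/s)\lambda^i$.

Let $\mc V$ be the square root of the Gram determinant of the $T+\ell$ vectors $JX^{(i)}$. It is at most the product of the $T+\ell$ largest singular values, so
\begin{equation}\label{eq:volup}
\mc V\le(2\Gamma T/s)^{T+\ell}\,\lambda^{\ell T}\prod_{t<T}\lambda^t .
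\end{equation}

\emph{Step 3: lower bound on the volume.}
List the indices in the order $T,\dots,T+\ell-1,T-1,\dots,0$. Then $\mc V$ is the product of the distances of each vector from the span of its predecessors. For a monic scalar polynomial $P$, Jensen's formula gives $\oint\log|P|\ge0$, and hence
\[
\norm{P\xi\Theta_T}_1\ge\exp\textstyle\oint\log\norm{P\xi\Theta_T}\ge e^\chi .
\]
The distance belonging to index $T+i$ is therefore at least $s^ie^\chi$.

For $t<T$, the coefficient of $z^t$ in $X^{(t)}U$ is $\norm{W_t(0)}$. For each predecessor that coefficient is zero, by Lemma~\ref{lem:rec}(iv). The distance belonging to index $t$ is thus at least $\norm{W_t(0)}$. With \eqref{eq:innov},
\[
\mc V\ge s^{\ell(\ell-1)/2}e^{\ell\chi}\,T^{-2T}\prod_{t<T}\lambda^t .
\]
Comparing with \eqref{eq:volup}, we obtain
\begin{equation}\label{eq:mahler}
\chi\le T\log\lambda+K\sqrt T\log T .
\end{equation}

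\emph{Step 4: from the mean to the maximum.}
Let $\xi$ be uniformly distributed on the complex unit sphere. For any nonzero $M\times M$ matrix $Z$, the singular value decomposition gives $\mathbb E\log\norm{\xi Z}\ge\log\norm Z+\mathbb E\log|\xi_1|$, and the last term is a finite constant. Averaging \eqref{eq:mahler} shows that
\[
f(z):=\log\norm{\Theta_T(z)}-T\log\lambda
\]
satisfies $\oint f\le K\sqrt T\log T$.

The function $f$ is subharmonic, and it is nonnegative on the unit circle. At radius $\varrho=1-\frac12T^{-1/4}$ the Poisson kernel is at most $4T^{1/4}$. Hence $f\le KT^{3/4}\log T$ on $|z|=\varrho$. Finally, $z^{-T}\Theta_T$ is holomorphic on $|z|\ge\varrho$, including infinity. By the maximum principle, passing from radius $\varrho$ to radius one costs a factor of at most $\varrho^{-T}\le\exp(T^{3/4})$. The bound extends from the circle to the disc by the same principle.
\end{proof}

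We now translate this into matching statements about impulse responses.

\begin{corollary}[\textbf{Information in a Converging Input}]\label{cor:accuracy}
Let $\rho<r<1$, $s=\rho/r$, and $v_t=r^ta_t$, and assume \eqref{eq:hyp}.
\begin{enumerate}
\item[(i)] If rows $D_j\in\real^{1\times m}$ satisfy $\norm{D_j}\le\rho^j$ for all $j$, and $|(D*v)_t|\le\rho^t+(r\lambda)^T$ for $t<T$, then
\[
\textstyle\sum_j\norm{D_j}\le\lambda^Te^{o(T)}.
\]
\item[(ii)] There are $h_j'\in\real^{1\times m}$ and $g_j'\in\real$, zero for $j>T$, with
\begin{equation}\label{eq:null}
\begin{gathered}
\textstyle\sum_j\rho^{-2j}\norm{(h_j',g_j')}^2=1,\\
(h'*v)_t+g_t'=0\quad(t<T),
\end{gathered}
\end{equation}
such that $\norm{(h_j',g_j')}\le r^j\lambda^Te^{o(T)}$ for all $j$ and $\norm{\sum_jh_j'}\ge\lambda^Te^{-o(T)}$.
\item[(iii)] If only \eqref{eq:hypa} is assumed, there are such sequences satisfying \eqref{eq:null} and $\norm{\sum_jh_j'}\ge s^{T/m}e^{-o(T)}$.
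\end{enumerate}
\end{corollary}

\begin{proof}
(i) Put $\tilde D_j=r^{-j}D_j$. Then $|(\tilde D*a)_t|\le s^t+\lambda^T$ for $t<T$. Choose scalars $|f_t|\le s^t$ with $|(\tilde D*a)_t+f_t|\le\lambda^T$, and let $X=\sum_{j<T}(\tilde D_j,f_j)z^j$. Then $\norm X_s\le\sqrt{2T}$. The part $R$ of $XU$ of degree less than $T$ has coefficients bounded by $\lambda^T$.

Split the Laurent polynomial $X\Theta_T^{-1}=Y_++Y_-$ into its nonnegative and negative powers. Since $\Theta_T$ is unitary on $|z|=1/s$, we have $\norm{Y_+}_s\le\norm X_s$. By Cauchy--Schwarz, $\norm{Y_+(z)}\le K\sqrt T$ on the unit circle.

By Lemma~\ref{lem:rec}(iv), $(X-(0,\dots,0,R))\Theta_T^{-1}$ is a polynomial. So $Y_-$ is also the negative part of $(0,\dots,0,R)\Theta_T^{-1}$, and it has at most $T$ terms. On the unit circle, Theorem~\ref{thm:balance} gives
\[
\norm{\Theta_T^{-1}}\le\norm{\Theta_T}^m/|\det\Theta_T|\le\lambda^{-T}e^{o(T)} .
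\]
By Cauchy's estimate, the coefficients of $Y_-$ are at most $e^{o(T)}$. Thus $X=(Y_++Y_-)\Theta_T$ is bounded by $\lambda^Te^{o(T)}$ on the unit circle, and $\norm{D_j}\le r^j\lambda^Te^{o(T)}$ for $j<T$. The remaining terms sum to at most $K\rho^T\le K\lambda^T$.

(ii), (iii) Let $\Xi=\max_{|z|=1}\norm{\Theta_T}$. The maximum principle gives $\norm{W_T(r)}\le2\Gamma T\,\Xi$. By Lemma~\ref{lem:rec}(i),
\[
\norm{F_T(r)}^m\ge s^T/(2\Gamma T\,\Xi).
\]
Choose a row $X=\sum_jX_jz^j$ of $\Theta_T$ whose first $m$ entries, evaluated at $r$, have norm at least $\norm{F_T(r)}/\sqrt M$. Set $(h_j',g_j')=r^jX_j$. Then \eqref{eq:null} restates $\norm X_s=1$ and $XU=O(z^T)$. Moreover, $\norm{X_j}\le\Xi$, and $\sum_jh_j'$ consists of the first $m$ entries of $X(r)$. Use $\Xi\le\lambda^Te^{o(T)}$ and $s=\lambda^{m+1}$ for (ii), and $\Xi\le1$ for (iii).
\end{proof}

Part (ii) exhibits a change of the plant that is invisible in the data and moves $G$ by about $\lambda^T$. Part (i) says that the same data determine the whole impulse response to that accuracy. For such inputs, aiming only at the steady-state gain does not improve the worst-case exponent.

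\subsection{Convergence to the Optimizer}

The controller uses the rate $r$ and a probing amplitude $\Lambda\ge\max\{1,2c\}$. At each time $k$ it performs three steps.

\begin{enumerate}
\item \emph{Estimate.} Choose $\hat h_0,\dots,\hat h_{k-1}$ with $\norm{\hat h_j}\le\kappa_1\rho^j$ that solve the convex program
\[
\min\ \max_{t<k}\big(\norm{q_t-(\hat h*v)_t}-\kappa_1\rho^t\big).
\]
Set $\hat h_j=0$ for $j\ge k$ and $\hat G_k=\sum_j\hat h_j$. Let $\hat d_k$ be the projection of $y_k-\sum_{j<k}\hat h_ju_{k-1-j}$ onto the ball of radius $\kappa_1$.

\item \emph{Optimize.} Set $\hat u_k=\Pi(\hat G_k,\hat d_k)$.

\item \emph{Probe.} Run \eqref{eq:recursion} on $a_t=v_t/(\Lambda r^t)$, $t<k$. Choose a unit vector $\xi_k\in\real^m$ with $\norm{F_k(0)\xi_k}=\norm{F_k(0)}$. Fix its sign so that $F_k(0)\xi_k$ has nonnegative inner product with
$\bar W_k+F_k(0)(\hat u_k-u_{k-1})/(\Lambda r^k)$.
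Issue the command
\begin{equation}\label{eq:controller}
u_k^{\rm c}=\hat u_k+\Lambda r^k\xi_k .
\end{equation}
\end{enumerate}

\begin{theorem}[\textbf{Tracking Without Historical Data}]\label{thm:upper}
Let Assumptions~\ref{ass:plant} and~\ref{ass:cost} hold, let $c\ge0$, and let $\alpha,\theta>0$ satisfy \eqref{eq:region}. For every sufficiently large $\Lambda$, the deterministic controller \eqref{eq:controller} achieves $(\alpha,\theta)$ with tolerance $c$. The threshold on $\Lambda$ depends neither on the instance nor on $\delta$.
\end{theorem}

\begin{proof}
In this proof the constants $K$ do not depend on $\Lambda$. The estimates $(\hat G_k,\hat d_k)$ lie in a fixed bounded set, so
\begin{equation}\label{eq:apriori}
\norm{\hat u_k}\le K,\quad\norm{u_k-\hat u_k}\le2\Lambda r^k,\quad\norm{u_k}\le K\Lambda .
\end{equation}
Hence $e_k\le K\Lambda$, which settles the case $\delta>1$. Assume $\delta\le1$. We have
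\[
a_k=\frac{\hat u_k-u_{k-1}}{\Lambda r^k}+\xi_k+\frac{\nu_k}{\Lambda r^k}.
\]
By Lemma~\ref{lem:rec}(iii) and the choice of $\xi_k$,
\[
\norm{W_k(0)}\ge(1-c/\Lambda)\norm{F_k(0)}\ge\tfrac12\norm{F_k(0)} .
\]
Thus \eqref{eq:hypb} holds for every $T\ge2$.

Set $\Gamma=1+4/r$. By \eqref{eq:region2} we may fix $\lambda_1$ with $\lambda<\lambda_1<\min\{r,(r\lambda)^\theta\}$. Define $\eta\in(0,1)$ by $\lambda_1^\eta=r$. Let $T_\delta$ be the largest integer $T$ with $\delta\le(r\lambda)^T$, with $T_\delta=\infty$ if $\delta=0$.

\emph{Step 1: estimation error.}
We claim that if $T\le\min\{k,T_\delta\}$ and $\norm{a_t}\le\Gamma$ for all $t<T$, then
\begin{equation}\label{eq:claim}
\norm{\hat u_k-u_k^*}\le K\min\{1,\Lambda\lambda_1^T\}.
\end{equation}
The left side is always at most $K$, so we may assume $T\ge2$. By \eqref{eq:io} and \eqref{eq:bounds}, the true impulse response is feasible in the estimation step, with value at most $\kappa_1\delta$. Therefore
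\[
\norm{((\hat h-h)*v)_t}\le2\kappa_1(\rho^t+\delta),\qquad t<k .
\]
Apply Corollary~\ref{cor:accuracy}(i) to each row of $(\hat h-h)/(2\kappa_1)$ and the increments $v_t/\Lambda$. This gives $\sum_j\norm{\hat h_j-h_j}\le K\lambda_1^T$, and so $\norm{\hat G_k-G}\le K\lambda_1^T$. By \eqref{eq:offset} and \eqref{eq:apriori},
\[
\norm{\hat d_k-d_k}\le K(\Lambda\lambda_1^T+\rho^k+\delta)\le K\Lambda\lambda_1^T .
\]
The Lipschitz continuity of $\Pi$ yields \eqref{eq:claim}.

\emph{Step 2: the feedback stays below the probe.}
We show by induction that $\norm{a_k}\le\Gamma$ for $k\le T_\delta$. Put $\hat u_{-1}=0$. By \eqref{eq:apriori}, $\norm{v_k}\le\norm{\hat u_k-\hat u_{k-1}}+4\Lambda r^{k-1}$. It therefore suffices to prove $\norm{\hat u_k-\hat u_{k-1}}\le\Lambda r^k$.

For $k\ge1$, the induction hypothesis allows us to apply \eqref{eq:claim} at time $k$ with $T=k$, and at time $k-1$ with $T=k-1$. Since $\min\{1,x\}\le x^\eta$ and $\delta\le r^k$,
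\[
\norm{\hat u_k-\hat u_{k-1}}\le K\Lambda^\eta(r^k+r^{k-1})+K\delta\le K'\Lambda^\eta r^k ,
\]
where $K'$ is independent of $k$ and $\Lambda$. Enlarging $K'$, this also holds at $k=0$. The induction closes as soon as $\Lambda^{1-\eta}\ge K'$.

\emph{Step 3: tracking.}
We can now use \eqref{eq:claim} with $T=\min\{k,T_\delta\}$ at every time. For $\delta>0$, maximality of $T_\delta$ gives $\lambda_1^{T_\delta}\le(r\lambda)^{\theta T_\delta}\le K\delta^\theta$. Together with $\lambda_1<r$ and \eqref{eq:apriori}, this shows that
\[
\norm{u_k-u_k^*}\le K\Lambda(r^k+\delta^\theta).
\]
Finally, $\tilde x_k=x_k-x_k^*$ obeys
\[
\tilde x_{k+1}=A\tilde x_k+B(u_k-u_k^*)-(x_{k+1}^*-x_k^*).
\]
Since $\rho<r$ and $\delta\le\delta^\theta$, it satisfies a bound of the same form.
\end{proof}

The controller never needs to detect the time $T_\delta$, after which the drift dominates the estimation error. Each estimate remains consistent with the early data, so the accuracy bound reached at that time is retained.

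\section{Limits of Data-Driven Controllers}

We now show that the restrictions \eqref{eq:region} are not specific to this design.

\begin{theorem}[\textbf{Converse}]\label{thm:lower}
Let Assumptions~\ref{ass:plant} and~\ref{ass:cost} hold, and let $(\alpha,\theta)$ be achievable with tolerance $c$.
\begin{enumerate}
\item[(i)] If $c>0$, then $(m+2)\alpha\le1$ and $\alpha+\theta+m\alpha\theta\le1$.
\item[(ii)] If $c=0$, then $(m+1)\alpha\le1$ and $\alpha+\theta\le1$.
\end{enumerate}
These conclusions also hold for controllers that measure $x_k$ and are told $\delta$ and the order of the plant, provided that $K_0$ depends on neither. The first inequality of each part needs \eqref{eq:goal} only for $\delta=0$.
\end{theorem}

The proof uses the following standard fact on adaptively chosen measurements of a Gaussian vector; see, e.g., \cite{TWW}.

\begin{lemma}[\textbf{Adaptive Gaussian Measurements}]\label{lem:gauss}
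Let $\omega$ be a Gaussian vector with covariance $\beta^2I$. Observe finitely many linear functionals of $\omega$, each chosen as a function of the earlier observations, and let $\mc N$ be their common kernel. Given the observations, any linear functional $L(\omega)$ is Gaussian, with standard deviation at least $\beta|L(\omega')|/\norm{\omega'}$ for every nonzero $\omega'\in\mc N$.
\end{lemma}

\begin{proof}
Given the past, the next functional is fixed. By induction, the conditional law of $\omega$ is Gaussian, with covariance $\beta^2$ times the orthogonal projection onto the current common kernel. The standard deviation of $L(\omega)$ is thus $\beta$ times the norm of $L$ restricted to $\mc N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We let $T\to\infty$. For each $T$ we will choose a drift bound $\delta$ and a horizon $N$ with
\begin{equation}\label{eq:choice}
\delta^\theta\le r^T,\qquad T\le N\le KT .
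\end{equation}

\emph{Step 1: a random instance.}
Let $\omega$ collect rows $\tilde h_j\in\real^{1\times m}$ and scalars $\tilde g_j$ for $0\le j\le T$, and scalars $\tilde\varepsilon_k$ for $0\le k<N$. Its entries are independent centered Gaussians with standard deviation $N^{-2}$. By Markov's inequality, $\norm\omega\le1/N$ with probability $1-o(1)$. Within this proof, set
\[
h_j=\rho^j\tilde h_j,\quad g_j=\rho^j\tilde g_j,\quad\varepsilon_k=\delta\tilde\varepsilon_k,\quad \bar G(\omega)=\textstyle\sum_jh_j,
\]
with all sequences extended by zero.

Choose $\bar y$ in the unit ball with $\nabla\psi(\bar y)\ne0$, and let $\zeta=\nabla\psi(\bar y)/\norm{\nabla\psi(\bar y)}$. Consider $y_0=\bar y$ and
\begin{align*}
y_{k+1}&=w_k+\zeta\Big(\sum_{j=0}^Th_ju_{k-j}-\sum_{j>k}g_j\Big),\\
w_k&=\bar y+\zeta\Big(\sum_jg_j+\sum_{j\le k}\varepsilon_j\Big).
\end{align*}
This system has gain $G=\zeta\bar G(\omega)$, and
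\begin{equation}\label{eq:obs}
y_{k+1}-y_k=\zeta\big((h*v)_k+g_k+\varepsilon_k\big).
\end{equation}

We realize it with the state $x_k=(x_k',x_k'',y_k)$. The first block is $x_k'=(\rho^{j-1}u_{k-j})_{j=1}^T$. The second block $x_k''\in\real^{T+1}$ is $\rho^k$ times the $k$th coordinate vector for $k=0,\dots,T$, and zero afterwards. Then
\[
A=\begin{bmatrix}\rho S&0\\A_{21}&0\end{bmatrix},
\]
where $S$ is a direct sum of shifts. The blocks of $A_{21}$ are $\zeta\rho\tilde h_j$ and $-\zeta\sum_{j>k}\rho^{j-k}\tilde g_j$, so $\norm{A_{21}}\le K\norm\omega$.

If $\norm\omega\le1/N$ and $T$ is large, then $\norm{A^k}\le2\rho^k$. Also $\norm C=\norm E=1$, and $\norm B,\norm{x_0},\norm{w_k}\le2$. So this is an instance with drift at most $\delta$. Its order is fixed by $T$, and its state is a known function of the measured inputs and outputs. Revealing the state, the order, or $\delta$ therefore gives no further information about $\omega$.

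Draw the errors $\nu_k$ uniformly from the balls of radius $cr^k$, independently of one another, of $\omega$, and of the seed.

\emph{Step 2: a successful controller reveals the gain.}
Let $\mc S$ be the event that $\norm\omega\le1/N$ and \eqref{eq:goal} holds. For large $T$ it has probability at least $1/3$. On $\mc S$ we have $\norm{v_k}\le K(r^k+\delta^\theta)$. By \eqref{eq:choice}, there is a constant $\Gamma\ge1$, independent of $T$, such that on $\mc S$
\begin{equation}\label{eq:envelope}
\norm{v_k}\le\Gamma r^{\min\{k,T\}},\qquad k<N .
\end{equation}
The inputs are bounded on $\mc S$, so $\norm{y_N-\bar y}\le K\sqrt N\norm\omega=o(1)$. Hence $\zeta^\tsp\nabla\psi(y_N)$ is bounded away from zero. The optimality condition for \eqref{eq:opt} is
$\nabla\phi(u_N^*)+\bar G^\tsp\zeta^\tsp\nabla\psi(Cx_N^*)=0$.
With \eqref{eq:goal} and the Lipschitz continuity of the gradients, it gives, on $\mc S$,
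\begin{equation}\label{eq:reveal}
\Big\Vert\bar G(\omega)^\tsp+\frac{\nabla\phi(u_N)}{\zeta^\tsp\nabla\psi(y_N)}\Big\Vert\le K(r^N+\delta^\theta).
\end{equation}

Condition on the seed, on all $\nu_k$, and on $y_0,\dots,y_N$. This fixes the fraction in \eqref{eq:reveal}. By \eqref{eq:obs}, Lemma~\ref{lem:gauss} applies with $\beta=N^{-2}$ and
\[
\mc N=\{\omega':(h'*v)_k+g_k'+\varepsilon_k'=0\text{ for }k<N\},
\]
where $h',g',\varepsilon'$ are the sequences associated with $\omega'$.

Suppose a fixed $\sigma>0$ has the following property. Outside an event of probability $o(1)$, whenever \eqref{eq:envelope} holds there is $\omega'\in\mc N$ with
\begin{equation}\label{eq:witness}
\norm{\omega'}\le e^{o(T)},\qquad\norm{\bar G(\omega')}\ge\sigma^Te^{-o(T)} .
\end{equation}
When such an $\omega'$ exists, some coordinate of $\bar G(\omega)$ has conditional density at most $\sigma^{-T}e^{o(T)}$. Bounding the probability of \eqref{eq:reveal} in this way gives
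\begin{equation}\label{eq:master}
\tfrac13\le o(1)+(r^N+\delta^\theta)\,\sigma^{-T}e^{o(T)} .
\end{equation}
It remains to construct $\omega'$. We run \eqref{eq:recursion} on $a_t=v_t/r^t$, $t<T$, so that \eqref{eq:envelope} implies \eqref{eq:hypa}.

\emph{Step 3: the case $c>0$.}
Given everything that precedes $\nu_t$, Lemma~\ref{lem:rec}(iii) shows that $W_t(0)$ is a fixed vector plus $F_t(0)\nu_t/r^t$. Its component along a leading left singular vector of $F_t(0)$ has density at most $K/\norm{F_t(0)}$. So \eqref{eq:hypb} fails at time $t$ with probability at most $KT^{-2}$, and it holds for all $t<T$ with probability $1-o(1)$. We may thus use the sequences $(h',g')$ of Corollary~\ref{cor:accuracy}(ii).

First take $\delta=0$ and $N=T$. By \eqref{eq:null}, these sequences define a unit vector $\omega'\in\mc N$, and \eqref{eq:witness} holds with $\sigma=\lambda$. Then \eqref{eq:master} forces $r\ge\lambda$, that is, $(m+2)\alpha\le1$.

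Next suppose that $\alpha+\theta+m\alpha\theta>1$, that is, $(r\lambda)^\theta<\lambda$. Take $\delta=(r\lambda)^T$, and let $N$ be the least integer with $r^N\le\delta^\theta$. Since $\lambda\le r$, \eqref{eq:choice} holds. Use the same $(h',g')$ and set $\varepsilon_k'=-(h'*v)_k-g_k'$, so that $\omega'\in\mc N$. This sequence vanishes for $k<T$. For $T\le k<N$,
\[
|\varepsilon_k'|\le\lambda^Te^{o(T)}\Big(r^k+\Gamma\sum_{j=0}^Tr^{j+\min\{k-j,T\}}\Big)\le\delta e^{o(T)} .
\]
Hence $\norm{\omega'}\le e^{o(T)}$, and \eqref{eq:witness} again holds with $\sigma=\lambda$. The right side of \eqref{eq:master} now tends to zero, a contradiction.

\emph{Step 4: the case $c=0$.}
Take $\delta=0$ and $N=T$. Corollary~\ref{cor:accuracy}(iii) gives \eqref{eq:witness} with $\sigma=s^{1/m}$. So $r\ge s^{1/m}$, that is, $(m+1)\alpha\le1$.

Finally suppose that $\theta>1-\alpha$. Since $\alpha\le1/2$, we also have $\theta>\alpha$. Take $\delta=\rho^T$ and the least $N$ with $r^N\le\delta^\theta$, so that \eqref{eq:choice} holds. Define
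\begin{align*}
h_0'&=s^T(1,0,\dots,0),\\
g_k'&=-h_0'v_k\quad(k<T),\\
\varepsilon_k'&=-h_0'v_k\quad(T\le k<N),
\end{align*}
and let all other entries be zero. Then $\omega'\in\mc N$. By \eqref{eq:envelope}, $|g_k'|\le\Gamma\rho^k$ and $|\varepsilon_k'|\le\Gamma\delta$. Thus \eqref{eq:witness} holds with $\sigma=s$. As $\rho^\theta<s$, this contradicts \eqref{eq:master}.
\end{proof}

Let $\tau=1/\log(1/\rho)$ be the time constant of the plant class. The transient in \eqref{eq:goal} then has time constant $\tau/\alpha$. Combining Theorems~\ref{thm:upper} and~\ref{thm:lower} gives the following.

\begin{corollary}[\textbf{Price of the Missing Model}]\label{cor:price}
Under Assumptions~\ref{ass:plant} and~\ref{ass:cost}, the infimum of $\tau/\alpha$ over achievable pairs equals $(m+2)\tau$ if $c>0$. It lies in $[(m+1)\tau,(m+2)\tau]$ if $c=0$. In neither case is a pair with $\theta=1$ achievable.
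\end{corollary}

\begin{remark}[\textbf{Origin of the Factor $m+2$}]
The $T$ samples are shared among $m$ impulse responses and one free response, so each is resolved to depth $T/(m+1)$. Because the probe fades, each unit of depth improves the accuracy by $\rho/r$ instead of $\rho$. Learning keeps pace with convergence when $(\rho/r)^{1/(m+1)}=r$, that is, when $r^{m+2}=\rho$.
\end{remark}

\begin{remark}[\textbf{Relationship with Timescale Separation}]
In \cite{HBHD,BVCD}, a slow controller is a sufficient condition for the stability of a gradient scheme. Corollary~\ref{cor:price} shows that a slowdown is necessary for every controller that meets Definition~\ref{def:ach}. Robustness requires a further one. For example, let $m=10$ and $c>0$. A time constant close to $12\tau$ allows a disturbance exponent of only about $1/2$, and the exponent $\theta=0.9$ requires a time constant of at least $100\tau$.
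\end{remark}

\section{Conclusions}

We studied the regulation of stable linear systems of unknown order to the solution of a smooth, strongly convex steady-state problem, using only closed-loop data. When small measured actuator errors must be tolerated, the attainable exponents are given by \eqref{eq:region}, up to the boundary of that region. One estimate, Theorem~\ref{thm:balance}, yields both the controller and the matching converse.

Several questions remain. We have not decided the boundary cases, and for exact actuators our necessary and sufficient conditions differ, because such a controller may deliberately violate \eqref{eq:hypb}. Our design optimizes exponents only: its initial probe may be large and its memory grows with time. Controllers with bounded memory, and costs that satisfy only the Polyak--\L ojasiewicz inequality used in \cite{BVCD}, are natural next steps.

\end{document}
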